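\documentclass[11pt]{amsart}

\usepackage{amssymb,amsthm,amsmath}
\usepackage{natbib}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\Cov}{{\rm Cov}}
\newcommand{\ARE}{{\rm ARE}}
\newcommand{\claw}{\stackrel{\mathcal{D}}{\longrightarrow}}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{corollary}[lemma]{Corollary}

\begin{document}
\title{A Chernoff--Savage Theorem for Weakly Dependent Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
For independent data, the normal scores test is never asymptotically less efficient than the test based on means. Under serial dependence this fails: every fixed absolutely continuous, square integrable score function has arbitrarily small efficiency for some geometrically mixing process. We recover the guarantee from the ranks alone, by choosing scores that maximize entropy subject to a bound on a subsampling estimate of their limit variance. The resulting two-sample and change-point tests keep their level asymptotically, and their asymptotic power against level shifts is at least that of the corresponding tests based on means. This holds for functionals of strongly mixing processes with mixing and approximation coefficients $O(m^{-a})$, $a>3$, a continuous marginal distribution with finite variance, and a positive limit variance that is stable under truncation. Within an integrability class and up to affine changes, each such dependence structure admits at most one score function that never loses to the mean, and exactly one under positive quadrant dependence.
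\end{abstract}

\maketitle

\section{Introduction and Main Results}

Let $(X_i)_{i\in\Z}$ be a stationary process with continuous marginal distribution function $F$, quantile function $Q$ and limit variance
\begin{equation}\label{eq:sigma}
 \sigma^2=\sum_{k\in\Z}\Cov(X_0,X_k).
\end{equation}
Suppose that we observe
\[
 Y_i=X_i+\Delta_n 1_{\{i>n_1\}},\qquad 1\le i\le n,
\]
where $n_1=[n\lambda]$ and $0<\lambda<1$. The standard tests of the hypothesis $\Delta_n=0$ are built from
\[
 M_n(t)=\frac1{\sigma\sqrt n}\sum_{nt<i\le n}(Y_i-\bar Y_n),\qquad 0\le t\le1.
\]
They reject when $\Psi(M_n)$ exceeds a constant $c>0$. Here $\Psi(x)=|x(\lambda)|$ gives the two-sample test, and $\Psi(x)=\sup_t|x(t)|$ gives the CUSUM test for an unknown change point. Throughout, $\Psi$ is one of these two functionals. If the invariance principle holds and $\sqrt n\Delta_n\to\delta$, the power tends to $\Pi(\delta/\sigma)$, where
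\[
 \Pi(d)=P\bigl(\Psi(B+d\kappa)>c\bigr),\qquad \kappa(t)=\min(t,\lambda)-t\lambda,
\]
$B$ is a Brownian bridge and $\Pi(\pm\infty)=1$.

A linear rank test replaces $Y_i$ by $J(R_i/n)$, where $R_i=\#\{j\le n:Y_j\le Y_i\}$ and $J$ is a nondecreasing score function. Put $U_i=F(X_i)$ and
\[
 \Gamma_k(u,v)=\Cov(1_{\{U_0\le u\}},1_{\{U_k\le v\}}),\qquad \Gamma=\sum_{k\in\Z}\Gamma_k .
\]
By Hoeffding's covariance formula, the limit variance of $(J(U_i))$ is $\sigma_J^2=\iint\Gamma\,dJ\,dJ$. If $J$ is absolutely continuous with derivative $w$, this equals
\[
 s^2(w)=\int_0^1\!\!\int_0^1\Gamma(u,v)w(u)w(v)\,du\,dv .
\]
If also $Q$ is absolutely continuous with derivative $q$, the usual expression for the Pitman efficiency relative to the mean is
\begin{equation}\label{eq:are}
 \ARE(w,q)=\frac{s^2(q)}{s^2(w)}\left(\int_0^1\frac{w(u)}{q(u)}\,du\right)^2,
\end{equation}
which we take as a definition. The choice $w=1$ corresponds to the Wilcoxon test and to the Hodges--Lehmann test of \citet{df}. Consistent subsampling estimators of the two standard deviations $\sigma=s(q)$ and $s(1)$ were given by \citet{dfsvw}, so that both kinds of test can be applied to dependent data. It remains to ask how much power may be lost by using ranks.

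For independent data the answer is classical. \citet{hl} showed that $\ARE(1,q)\ge0.864$ for all $q$, and \citet{cs} showed that the normal scores $J=\Phi^{-1}$ always have efficiency at least $1$. For dependent data, the known comparisons concern particular models. \citet{gr} proved that nonnegative correlations in a Gaussian process improve the efficiency of the Hodges--Lehmann estimator. \citet{drt} compared the Wilcoxon and CUSUM change-point tests under Gaussian long-range dependence. \citet{hallin} obtained a Chernoff--Savage theorem for serial rank statistics in ARMA models. Procedures of this type, like the recent R-estimators of \citet{jkp}, rely on a parametric filter that reduces the data to independent innovations. Adaptive procedures in the manner of \citet{beran} estimate the shape of the marginal density, and therefore use more than the ranks. We know of no earlier rank test that is guaranteed to match the mean under mixing conditions of the kind considered below.

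In this paper we construct such a test, and we show that no fixed score function would do. The starting point is that $\int_0^1\log w$ is the differential entropy of $J(U_0)$. The normal scores maximize this entropy for a given variance. We maximize it for a given \emph{limit} variance, which can be estimated from the ranks.

Choose integers $K=K_n\to\infty$ with $\log K_n=o(\log n)$, and put $l=[n^{1/3}]$ and $k_n=[n/l]$. Let $\mathcal V_K$ be the space of functions that are constant on each interval $I_j=((j-1)/K,j/K]$, $1\le j\le K$. For $w\in\mathcal V_K$ define $J_w(u)=\int_0^uw$,
\[
 a_i(w)=J_w(R_i/n)-\frac1n\sum_{j=1}^nJ_w(R_j/n),
\]
and
\[
 \hat s^2(w)=\frac1{k_n}\sum_{j=1}^{k_n}\Biggl(\frac1{\sqrt l}\sum_{i=(j-1)l+1}^{jl}a_i(w)\Biggr)^2 .
\]
This is the estimator of \citet{carlstein}, applied to ranks as in \citet{dfsvw}. Let $\hat w$ be the minimizer, among positive $w\in\mathcal V_K$, of the strictly convex function
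\begin{equation}\label{eq:what}
 \hat\Lambda(w)=\frac12\hat s^2(w)+\frac1{2K^2}\int_0^1w^2-\int_0^1\log w .
\end{equation}
Equivalently, $\hat w$ maximizes $\int\log w$ subject to $\hat s^2(w)+K^{-2}\int w^2\le1$. Our test rejects when $\Psi(T_n)>c$, where
\[
 T_n(t)=\frac1{\sqrt n}\sum_{nt<i\le n}a_i(\hat w).
\]
The process $T_n$ is a function of the ranks only, and it needs no further studentization.

We assume that $X_i=g((Z_{i+k})_{k\in\Z})$ for a measurable function $g$ and a stationary process $(Z_i)$. With $\F_j^k$ denoting the $\sigma$-field generated by $Z_j,\dots,Z_k$, let
\begin{align*}
 \alpha_m&=\sup\bigl\{|P(A\cap A')-P(A)P(A')|:A\in\F_{-\infty}^0,\ A'\in\F_m^\infty\bigr\},\\
 \theta_m&=\sup_xE\bigl|1_{\{X_0\le x\}}-P(X_0\le x\mid\F_{-m}^m)\bigr|.
\end{align*}
We use the following two conditions.
\begin{itemize}
\item[(A)] $F$ is continuous, and $\alpha_m+\theta_m=O(m^{-a})$ for some $a>3$.
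\item[(B)] $EX_0^2<\infty$, the series \eqref{eq:sigma} converges with $\sigma^2>0$, and the limit variance of the truncated variables $\max(-N,\min(X_i,N))$ tends to $\sigma^2$ as $N\to\infty$.
\end{itemize}
Both hold for the processes in Theorem~1.2 of \citet{dfsvw}, provided that $\sigma>0$. Indeed, there $F$ is Lipschitz, $\alpha_m=O(m^{-8})$, and $\phi_m=E|X_0-E(X_0|\F_{-m}^m)|=O(m^{-12})$. Hence $\theta_m\le C\inf_{\eta>0}(\eta+\phi_m/\eta)=O(m^{-6})$. The summable covariance bound used in that paper holds uniformly for the truncated variables, so (B) follows by dominated convergence.

Let $\J$ be the set of bounded nondecreasing functions on $(0,1)$, and define
\begin{equation}\label{eq:h}
 h^*=\sup\Bigl\{\int_0^1\log J':\ J\in\J,\ \sigma_J\le1\Bigr\}\in(-\infty,\infty].
\end{equation}
Derivatives of monotone functions are understood almost everywhere. If $h^*<\infty$, Proposition~\ref{prop:var} shows that $\log J'$ converges in $L_1$ to one and the same limit along every maximizing sequence. We call this limit $\log w^*$ and put
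\[
 e^*=\sigma^2\left(\int_0^1\frac{w^*}{Q'}\right)^2,
\]
with $1/0=\infty$. If $h^*=\infty$, we put $e^*=\infty$.

\begin{theorem}\label{th:main}
Suppose that {\rm(A)} holds.
\begin{itemize}
\item[(i)] If $\Delta_n=0$, then $\limsup_nP(\Psi(T_n)>c)\le\Pi(0)$. If moreover $h^*<\infty$, then $T_n\claw B$ in $D[0,1]$.
\item[(ii)] If {\rm(B)} holds and $\sqrt n\Delta_n\to\delta\in[-\infty,\infty]$ with $\delta\ne0$, then
\[
 \liminf_{n\to\infty}P(\Psi(T_n)>c)\ \ge\ \Pi\bigl(\sqrt{e^*}\,\delta/\sigma\bigr)\ \ge\ \Pi(\delta/\sigma).
\]
\item[(iii)] If {\rm(B)} holds, then $e^*\ge1$, with equality if and only if $h^*<\infty$ and $Q'=\sigma w^*$ almost everywhere.
\end{itemize}
\end{theorem}

The function $w^*$ depends only on the law of $(U_i)$. For a given dependence structure, the gain over the mean is thus strict for all absolutely continuous $Q$ satisfying (B), except for at most one location-scale family. The constant $1$ is best possible, as independent normal data show. All statements concern a fixed process; we do not claim uniformity over the class or any finite-sample guarantee.

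When $n_1$ is known, inverting the test gives an estimator of the shift. Compute $\hat w$ from the ranks within $Y_1,\dots,Y_{n_1}$, using the same $K$ and $l$. With these scores held fixed, let $T^{(d)}$ be the value of $T_n(\lambda)$ for the data $Y_i-d1_{\{i>n_1\}}$, and put $\hat\Delta_n=\sup\{d:T^{(d)}>0\}$.

\begin{corollary}\label{cor:est}
Suppose that {\rm(A)} and {\rm(B)} hold. For every sequence $(\Delta_n)$ and every $x>0$,
\[
 \limsup_{n\to\infty}P\bigl(\sqrt{n\lambda(1-\lambda)}\,|\hat\Delta_n-\Delta_n|>x\bigr)\le2\Phi\bigl(-\sqrt{e^*}\,x/\sigma\bigr).
\]
\end{corollary}

Under the invariance principle, the corresponding limit for the difference of the two sample means is $2\Phi(-x/\sigma)$.

Our second theorem shows that the maximum entropy scores are the only ones with this guarantee. Fix the process $(U_i)$, and let $\Sc$ be the set of measurable $w\ge0$ with
\[
 \sum_{k\in\Z}\iint|\Gamma_k(u,v)|(1+w(u))(1+w(v))\,du\,dv<\infty\quad\mbox{and}\quad s(w)>0 .
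\]
If $q\in\Sc$ is positive and $Q$ is a primitive of $q$, then $X_i=Q(U_i)$ satisfies (B) by dominated convergence.

\begin{theorem}\label{th:unique}
Suppose that $(U_i)$ satisfies {\rm(A)}. For $w\in\Sc$ with $s(w)=1$, the following are equivalent:
\begin{itemize}
\item[(a)] $\ARE(w,q)\ge1$ for every positive $q\in\Sc$;
\item[(b)] $w(u)\int_0^1\Gamma(u,v)w(v)\,dv=1$ for almost every $u$;
\item[(c)] $h^*<\infty$ and $w=w^*$ almost everywhere.
\end{itemize}
If the process is positively quadrant dependent, i.e.\ $\Gamma_k\ge0$ for all $k$, then such a $w$ exists.
\end{theorem}

Equation (b) is a continuous form of the problem of scaling a symmetric matrix to have unit row sums. The variational treatment of that problem is due to \citet{mo}, and the logarithmic barrier in \eqref{eq:what} appears in \citet{kk}. The last step in our proof that $e^*\ge1$ is the argument of \citet{gw} for independent data.

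Finally, the scores do have to depend on the data. Neither the Wilcoxon test nor the normal scores test retains any positive efficiency bound.

\begin{theorem}\label{th:fixed}
Let $J\in L_2(0,1)$ be nondecreasing, nonconstant and locally absolutely continuous, and let $\eta>0$. There are a positively quadrant dependent process $(U_i)$ with geometrically decreasing mixing coefficients and a function $q$, bounded away from zero, such that $J',q\in\Sc$ and $\ARE(J',q)<\eta$.
\end{theorem}

\section{Examples}

Let $J$ be a primitive of a positive $w\in\Sc$, let $X_i^*=J(U_i)$, and let $f^*$ be the density of $X_0^*$. By Hoeffding's formula, equation (b) says that
\begin{equation}\label{eq:stein}
 \sum_{k\in\Z}\Cov(1_{\{X_0^*>x\}},X_k^*)=f^*(x).
\end{equation}
For independent data this is Stein's characterization of the normal law. Integrating (b) gives $s(w)=1$. As to integrability, Lemma~\ref{lem:mom} and the bound $|\Gamma_k(u,v)|\le\min(u,1-u,v,1-v)$ give
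\[
 |\Gamma_k(u,v)|\le C(1+|k|)^{-3/2}\bigl(u(1-u)v(1-v)\bigr)^{1/4}.
\]
So the integrability condition defining $\Sc$ holds whenever $X_0^*$ has at most Gaussian tails, as it does in both examples below.

\medskip
\paragraph{Transformed Gaussian processes}
Let $(\xi_i)$ be a standardized Gaussian process satisfying (A), for example an ARMA process, with autocorrelations $\rho_k$ and $\varrho^2=\sum_k\rho_k>0$. Let $X_i$ be a strictly increasing function of $\xi_i$. Since $\Cov(1_{\{\xi_0>x\}},\xi_k)=\rho_k\Phi'(x)$, the variables $X_i^*=\xi_i/\varrho$ satisfy \eqref{eq:stein}. Thus $w^*=(\Phi^{-1})'/\varrho$, and $e^*$ is the efficiency of the normal scores test. In particular, estimating the scores costs no asymptotic power for independent data.

The Wilcoxon scores can do badly here. For a Gaussian MA(1) process, the arcsine formula for Spearman's correlation gives
\[
 \ARE(1,q)=\frac{1+2\rho_1}{\pi/3+4\arcsin(\rho_1/2)} .
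\]
For the coefficient $-0.8$, one of the models simulated by \citet{dfsvw}, this is about $0.40$, whereas $e^*=1$.

\medskip
\paragraph{Level-dependent persistence}
Let $f$ be a positive, even, continuously differentiable density such that $m(x)=-f'(x)/(xf(x))$ is bounded and at least $1$. Put $p=2/(1+m)$. Consider the Markov chain $(X_i^*)$ that stays at $x$ with probability $1-p(x)$, and otherwise moves to a point drawn from the density proportional to $pf$. It is reversible with stationary density $f$, and Doeblin's condition gives (A). Its transition operator multiplies odd functions by $1-p$. Hence
\[
 \sum_{k\in\Z}E(X_k^*\mid X_0^*=x)=x\Bigl(\frac2{p(x)}-1\Bigr)=-\frac{f'(x)}{f(x)},
\]
and \eqref{eq:stein} holds with $f^*=f$. For this dependence structure, the score function singled out by Theorem~\ref{th:unique} is the quantile function of $f$. It is normal only if $p$ is constant.

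\section{Proofs}

We assume (A) throughout. Constants $C$ may depend on the process and on $\lambda$. Integrals without limits extend over $(0,1)$, and $\|\cdot\|$ is the norm of $L_2(0,1)$. By Lemma~\ref{lem:mom}, the series defining $\Gamma$ converges uniformly. Thus $\Gamma$ is continuous, symmetric and positive semidefinite on $[0,1]^2$, and $\sigma_J$ and $s(w)$ are seminorms.

We begin with the optimization problem for known $\Gamma$. Put
\[
 \tau^2(w)=s^2(w)+K^{-2}\|w\|^2,\qquad\Lambda(w)=\tfrac12\tau^2(w)-\int\log w,
\]
and let $w_n$ minimize $\Lambda$ among positive $w\in\mathcal V_K$. Differentiating at $w_n$ in the direction $w_n$ gives $\tau(w_n)=1$. Differentiating in the direction of the constant function $1$ and applying the Cauchy--Schwarz inequality gives $\int1/w_n\le\tau(1)$. Hence
\begin{equation}\label{eq:foc}
 \tau(w_n)=1,\qquad\|w_n\|\le K,\qquad\frac1{K\tau(1)}\le w_n\le K^{3/2}.
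\end{equation}
The same relations hold for $\hat w$, with $\hat\tau^2(w)=\hat s^2(w)+K^{-2}\|w\|^2$ in place of $\tau^2(w)$.

\begin{proposition}\label{prop:var}
We have $\int\log w_n\to h^*$. If $h^*<\infty$, then $s(w_n)\to1$, and there is a function $w^*$ such that $\log J_p'\to\log w^*$ in $L_1$ for every maximizing sequence $(J_p)$ in \eqref{eq:h}. It satisfies
\begin{equation}\label{eq:key}
 \int\frac{J'}{w^*}\le\sigma_J\qquad\mbox{for all }J\in\J .
\end{equation}
\end{proposition}

\begin{proof}
Since $s(w_n)\le1$, we have $\int\log w_n\le h^*$. Take $J\in\J$ with $\sigma_J\le1$ and $\int\log J'>-\infty$. Let $v_K\in\mathcal V_K$ take the value $K\int_{I_j}dJ$ on $I_j$. Jensen's inequality gives $\int\log v_K\ge\int\log J'$. The measures $v_K\,du$ converge weakly to $dJ$, so $s(v_K)\to\sigma_J$. Also $\|v_K\|^2=O(K)$. Therefore
\[
 \tfrac12-\int\log w_n=\Lambda(w_n)\le\Lambda(v_K)\le\tfrac12-\int\log J'+o(1),
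\]
which proves the first claim.

Now let $h^*<\infty$. By scaling,
\begin{equation}\label{eq:scale}
 \int\log J'\le h^*+\log t\qquad\mbox{whenever }J\in\J,\ t>0,\ \sigma_J\le t .
\end{equation}
This forces $s(w_n)\to1$. If $(J_p)$ is a maximizing sequence, then $(J_p+J_r)/2$ is admissible in \eqref{eq:h}. By Jensen's inequality,
\begin{align*}
 \log\cosh\Bigl(\frac12\int|\log J_p'-\log J_r'|\Bigr)&\le\int\log\frac{J_p'+J_r'}{2(J_p'J_r')^{1/2}}\\
 &\le h^*-\frac12\int\log J_p'-\frac12\int\log J_r' .
\end{align*}
So $(\log J_p')$ is a Cauchy sequence in $L_1$. Interlacing two maximizing sequences shows that they have the same limit.

For $J\in\J$ and $t>0$, inequality \eqref{eq:scale} gives
\[
 \int\log(J_p'+tJ')\le h^*+\log(1+t\sigma_J).
\]
Subtract $\int\log J_p'$ and apply Fatou's lemma along a subsequence with $J_p'\to w^*$ almost everywhere. We obtain $\int\log(1+tJ'/w^*)\le t\sigma_J$. Dividing by $t$ and letting $t\downarrow0$ yields \eqref{eq:key}.
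\end{proof}

Next we describe the ranks under a shift. Put $\lambda_n=n_1/n$ and
\[
 H(y)=\lambda_nF(y)+(1-\lambda_n)F(y-\Delta_n),\qquad V_i=H(Y_i).
\]
Let $G_n$ be the empirical distribution function of $V_1,\dots,V_n$, and let $A_n(v)=\sqrt n(G_n(v)-v)$. Then $EG_n(v)=v$. Almost surely, $R_i/n=G_n(V_i)$, and $V_i$ is a nondecreasing function of $U_i$. Moreover,
\[
 |V_i-U_i|\le\omega_n:=\sup_y|F(y)-F(y-\Delta_n)| .
\]
For $0<v<1$ and any $y$ with $H(y)=v$, define
\[
 D_n(v)=P(V_1\le v)-P(V_n\le v)=F(y)-F(y-\Delta_n).
\]
This function does not change sign, and $|D_n|\le\omega_n$.

\begin{lemma}\label{lem:drift}
Suppose that $EX_0^2<\infty$ and $0\ne\Delta_n\to0$. If $h^*<\infty$, then $\liminf_n\int w_nD_n/\Delta_n\ge\int w^*/Q'$. If $h^*=\infty$, then $\int w_nD_n/\Delta_n\to\infty$.
\end{lemma}

\begin{proof}
We take $\Delta_n>0$; the other case follows by interchanging the two samples. Let $Q$ be differentiable at $v$, let $H(y)=v$, and put $v_-=F(y-\Delta_n)$ and $v_+=F(y)$. Then $v_-\le v\le v_+$ and $v_+-v_-=D_n(v)\to0$. Also $Q(v_-)\le y-\Delta_n$, and $Q(u)>y$ for $u>v_+$. Hence $\Delta_n\le(Q'(v)+o(1))D_n(v)$, so
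\[
 \liminf_n D_n/\Delta_n\ge1/Q'\qquad\mbox{almost everywhere.}
\]
If $h^*<\infty$, then $w_n\to w^*$ in measure by Proposition~\ref{prop:var}. Fatou's lemma, applied along subsequences, gives the first claim.

For the second claim we use
\[
 \log\int w_nD_n/\Delta_n\ge\int\log w_n+\int\log(D_n/\Delta_n),
\]
and it suffices to bound the last integral from below. The integral $\int\log D_n$ is a convex combination of
\[
 E\log\bigl(F(X_0)-F(X_0-\Delta_n)\bigr)\quad\mbox{and}\quad E\log\bigl(F(X_0+\Delta_n)-F(X_0)\bigr).
\]
Let $p_j$ be the probability of the event $\{j\Delta_n<X_0\le(j+1)\Delta_n\}$. On this event the two differences are at least $F(X_0)-F(j\Delta_n)$ and $F((j+1)\Delta_n)-F(X_0)$, respectively. Each of these is conditionally uniform on $(0,p_j)$. Thus
\[
 \int\log(D_n/\Delta_n)\ge\sum_jp_j\log(p_j/\Delta_n)-1 .
\]
The sum is the negative entropy of a histogram density with bounded second moment, and so it is bounded below.
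\end{proof}

Call a random sequence \emph{negligible} if it is $O_P(n^{-\gamma})$ for some $\gamma>0$. Since $\log K=o(\log n)$, this property survives multiplication by any fixed power of $K$. We repeatedly use that $\|A_n\|_\infty=O_P(1)$, by Lemma~\ref{lem:emp}.

\begin{lemma}\label{lem:scores}
We have $\hat\tau(1)\le O_P(1)+n^{1/6}\omega_n$. If $\omega_n\le n^{-1/5}$, then $\|\hat w-w_n\|_\infty$ is negligible.
\end{lemma}

\begin{proof}
Define $\tilde s(w)$ in the same way as $\hat s(w)$, with $J_w(U_i)-\int J_w$ in place of $a_i(w)$. We have
\[
 |J_w(R_i/n)-J_w(U_i)|\le\|w\|_\infty\bigl(\omega_n+n^{-1/2}\|A_n\|_\infty\bigr).
\]
Both $n^{-1}\sum_iJ_w(R_i/n)$ and $\int J_w$ differ from $\int J_w\,dG_n$ by at most $\|w\|_\infty n^{-1/2}\|A_n\|_\infty$. The triangle inequality therefore gives
\begin{equation}\label{eq:shat}
 |\hat s(w)-\tilde s(w)|\le\sqrt l\,\|w\|_\infty\bigl(\omega_n+3n^{-1/2}\|A_n\|_\infty\bigr).
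\end{equation}

Fix $w$ with $\int|w|\le2$. By Lemma~\ref{lem:mom}, $E\tilde s^2(w)=s^2(w)+O(1/l)$. By the same lemma, the $k_n$ squares averaged in $\tilde s^2(w)$ have bounded variances, and two of them whose block numbers differ by $d\ge2$ have covariance at most $Cl^2((d-1)l)^{-a}$ in absolute value. Hence
\[
 E\bigl(\tilde s^2(w)-s^2(w)\bigr)^2\le C(l^{-2}+k_n^{-1})\le Cn^{-2/3}.
\]
Taking $w=1$ proves the first claim.

Now let $\omega_n\le n^{-1/5}$, so that $\sqrt l\,\omega_n\le n^{-1/30}$. Apply the last display to the functions $1_{I_j}+1_{I_{j'}}$, use polarization, and combine with \eqref{eq:shat}. Since $\|w\|_\infty\le\sqrt K\|w\|$ on $\mathcal V_K$, it follows that
\[
 \epsilon_n=\sup\{|\hat s^2(w)-s^2(w)|:w\in\mathcal V_K,\ \|w\|\le1\}
\]
is negligible. Strong convexity of $\Lambda$, the inequality $\hat\Lambda(\hat w)\le\hat\Lambda(w_n)$ and \eqref{eq:foc} yield
\[
 \frac1{2K^2}\|\hat w-w_n\|^2\le\Lambda(\hat w)-\Lambda(w_n)\le K^2\epsilon_n .
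\]
This proves the second claim.
\end{proof}

Let $c_i(t)=[nt]/n-1_{\{i\le nt\}}$, so that $|c_i(t)|\le1$ and $\sum_ic_i(t)=0$. The functions $\kappa_n(t)=n^{-1}\sum_{i>n_1}c_i(t)$ converge uniformly to $\kappa$. Define $\mu_n(w)=\sqrt n\int wD_n$ and
\[
 T_n(t;w)=\frac1{\sqrt n}\sum_{i=1}^nc_i(t)J_w(R_i/n),\qquad
 L_n(t;w)=\frac1{\sqrt n}\sum_{i=1}^nc_i(t)J_w(U_i).
\]
These three quantities are linear in $w$, and $T_n(t)=T_n(t;\hat w)$. Put
\[
 r_n(t;w)=T_n(t;w)-L_n(t;w)-\kappa_n(t)\mu_n(w).
\]

\begin{lemma}\label{lem:lin}
Both $\sum_j\sup_t|L_n(t;1_{I_j})|$ and $\sum_j\sup_t|r_n(t;1_{I_j})|$ are $O_P(K)$. If $\omega_n\le n^{-1/5}$, the second sum is negligible.
\end{lemma}

\begin{proof}
For any numbers $x_i$ we have $\sup_t|\sum_ic_i(t)x_i|\le2\max_m|\sum_{i\le m}x_i|$. So the claim on $L_n$ follows from Lemma~\ref{lem:mom}(iii).

Let $w=1_{I_j}$ and $J=J_w$. Since $EJ(V_n)-EJ(V_1)=\int wD_n$, we have $n^{-1/2}\sum_ic_i(t)EJ(V_i)=\kappa_n(t)\mu_n(w)$. Therefore
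\begin{equation}\label{eq:rem}
 r_n(t;w)=\frac1{\sqrt n}\sum_ic_i(t)(\zeta_i-E\zeta_i)+\frac1n\sum_ic_i(t)\rho(V_i),
\end{equation}
where $\zeta_i=J(V_i)-J(U_i)$ and $\rho(v)=\sqrt n\,(J(G_n(v))-J(v))$.

As a function of $U_i$, the variable $\zeta_i$ has total variation at most $2$, and $|\zeta_i|\le\omega_n$. By Lemma~\ref{lem:mom}(iii), the supremum over $t$ of the absolute value of the first term in \eqref{eq:rem} has $L_4$ norm at most $C(\omega_n^{1/3}+n^{-1/4}\log n)$. Since $|\rho|\le\|A_n\|_\infty$, the bound $O_P(K)$ follows.

It remains to show that the second term in \eqref{eq:rem} is negligible, uniformly in $j$ and $t$, when $\omega_n\le n^{-1/5}$. Partition $(0,1]$ into dyadic cells $\mathcal I$ of a length $b$ of order $n^{-1/10}$, and put $N_{\mathcal I}(t)=n^{-1}\sum_ic_i(t)1_{\{V_i\in\mathcal I\}}$. We have $|EN_{\mathcal I}(t)|\le2\omega_n$. Lemma~\ref{lem:mom}(iii) therefore gives
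\[
 E\sum_{\mathcal I}\sup_t|N_{\mathcal I}(t)|\le Cb^{-1}(\omega_n+n^{-1/2})=O(n^{-1/10}).
\]
If $\rho$ is replaced on each cell by its value at the right endpoint, the second term thus becomes $O_P(n^{-1/10})$.

To bound the error of this replacement, we may assume that $|G_n(v)-v|\le b$ for all $v$. All but at most eight cells lie at distance more than $b$ from both endpoints of $I_j$. On each such cell, either $\rho=A_n$ throughout or $\rho=0$ throughout. By Lemma~\ref{lem:emp}, these cells together contribute $O_P(b^{1/12})$. The remaining cells contain a proportion at most $24b$ of the $V_i$, and contribute at most $48b\|A_n\|_\infty$. None of these bounds depends on $j$ or $t$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
We start with (iii), where we may assume $h^*<\infty$. Apply \eqref{eq:key} to $J=\max(-N,\min(Q,N))$. By (B) and monotone convergence, $\int Q'/w^*\le\sigma$. If $e^*$ is finite, then $Q'>0$ almost everywhere, and the Cauchy--Schwarz inequality gives
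\[
 1\le\int\frac{Q'}{w^*}\int\frac{w^*}{Q'}\le\sqrt{e^*}.
\]
Equality throughout means that $Q'/w^*$ is constant and equal to $\sigma$. Conversely, $Q'=\sigma w^*$ gives $e^*=1$.

For (i) and (ii) we may pass to subsequences. So we may assume that one of the following two cases holds for all $n$.

\smallskip
\emph{Case 1: $\omega_n>n^{-1/5}$.} Let $X_0'$ be an independent copy of $X_0$. Then
\[
 \int|D_n|=\tfrac12P(|X_0-X_0'|\le|\Delta_n|)\ge\omega_n^2/2 .
\]
By \eqref{eq:foc} and Lemma~\ref{lem:scores},
\[
 \frac1{|\mu_n(\hat w)|}\le\frac{2K\hat\tau(1)}{\sqrt n\,\omega_n^2}=O_P(Kn^{-1/10}).
\]
On the other hand, \eqref{eq:foc} and Lemma~\ref{lem:lin} give $T_n(\lambda)=\kappa_n(\lambda)\mu_n(\hat w)+O_P(K^{5/2})$. Hence ${\rm sgn}(\Delta_n)T_n(\lambda)\to\infty$ in probability, and the power tends to $1$.

\smallskip
\emph{Case 2: $\omega_n\le n^{-1/5}$.} Then $\Delta_n\to0$. Lemma~\ref{lem:scores} and \eqref{eq:foc} show that $\|\hat w/w_n-1\|_\infty\to0$ in probability. As $D_n$ does not change sign, $\mu_n(\hat w)=(1+o_P(1))\mu_n(w_n)$. By Lemmas~\ref{lem:scores} and \ref{lem:lin}, both $L_n(t;\hat w-w_n)$ and $r_n(t;\hat w)$ are negligible, uniformly in $t$. Thus, uniformly in $t$,
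\begin{equation}\label{eq:exp}
 T_n(t)=L_n(t;w_n)+(1+o_P(1))\,\mu_n(w_n)\kappa_n(t)+o_P(1).
\end{equation}
We may assume that $s(w_n)\to s_0\in[0,1]$ and $\mu_n(w_n)\to\mu\in[-\infty,\infty]$. Lemma~\ref{lem:fclt} then gives $L_n(\cdot\,;w_n)\claw s_0B$. By Proposition~\ref{prop:var}, $s_0=1$ if $h^*<\infty$.

If $\Delta_n=0$, we get $T_n\claw s_0B$. As $\Psi(B)$ has a continuous distribution, this proves (i).

Under the assumptions of (ii), Lemma~\ref{lem:drift} shows that $\mu$ has the sign of $\delta$ and that $|\mu|\ge\sqrt{e^*}|\delta|/\sigma$. If $|\mu|=\infty$, then \eqref{eq:exp} shows that ${\rm sgn}(\Delta_n)T_n(\lambda)\to\infty$ in probability. Otherwise $h^*<\infty$ and $T_n\claw B+\mu\kappa$. In both cases the lower limit of the power is at least $\Pi(\mu)$. Now (ii) follows from (iii) and Lemma~\ref{lem:and}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:est}]
The preceding proof used $\hat w$ only through \eqref{eq:foc} and Lemma~\ref{lem:scores}. Both remain valid when $\hat w$ is computed from the first sample, by the same arguments with $n_1$ observations and no shift.

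As $d$ increases, no rank in the second sample increases and no rank in the first sample decreases. So $T^{(d)}$ is nonincreasing in $d$. Put $\delta=x/\sqrt{\lambda(1-\lambda)}$ and $d_\pm=\Delta_n\pm\delta/\sqrt n$. The event in the corollary implies that $T^{(d_+)}\ge0$ or $T^{(d_-)}\le0$. These two statistics are computed from data with shifts $-\delta/\sqrt n$ and $\delta/\sqrt n$, respectively. By the preceding proof, the probability of each of the two events has upper limit at most
\[
 P\bigl(B(\lambda)\ge\lambda(1-\lambda)\sqrt{e^*}\,\delta/\sigma\bigr)=\Phi\bigl(-\sqrt{e^*}\,x/\sigma\bigr).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:unique}]
Write $\Gamma w(u)=\int\Gamma(u,v)w(v)\,dv$. By truncation and dominated convergence, $s$ is a seminorm on the space of functions bounded by a multiple of $1+w$.

Assume (a). Let $\chi$ be bounded and measurable, and let $|t|$ be small. Apply (a) to $q=w(1+t\chi)+\eta$ and let $\eta\downarrow0$. This gives
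\[
 s(w+tw\chi)\int_{\{w>0\}}\frac1{1+t\chi}\ge1 .
\]
Taking $t=0$, we see that $w>0$ almost everywhere and that equality holds at $t=0$. So the derivative of the left side vanishes there, which means that $\int\chi\,w\,\Gamma w=\int\chi$. As $\chi$ is arbitrary, (b) follows.

Assume (b). For bounded $v\ge0$, the Cauchy--Schwarz inequality gives
\[
 \int v/w=\int v\,\Gamma w\le s(v).
\]
In particular $1/w$ is integrable. So is $u(1-u)w(u)$, by the term $k=0$ in the definition of $\Sc$. Hence $\log w\in L_1$. Taking $v=w_n$ and using Jensen's inequality, we get $\int\log w_n\le\int\log w$. Thus $h^*\le\int\log w<\infty$. On the other hand, $v_N=\min(w,N)$ satisfies $s(v_N)\to1$ and $\int\log v_N\to\int\log w$. The primitives of $v_N/s(v_N)$ therefore form a maximizing sequence, and (c) follows from Proposition~\ref{prop:var}.

That (c) implies (a) is Theorem~\ref{th:main}(iii).

Finally, suppose that $\Gamma_k\ge0$ for all $k$. The variance of $J_{w_n}(U_0)$ is then at most $s^2(w_n)\le1$. So its entropy $\int\log w_n$ is at most $\frac12\log(2\pi e)$, and $h^*<\infty$. Fatou's lemma gives $s(w^*)\le1$ and $s(1+w^*)\le s(1)+1$. Applying \eqref{eq:key} to a primitive of $\min(w^*,N)$ and letting $N\to\infty$ gives $s(w^*)\ge1$. Thus $w^*\in\Sc$ and $s(w^*)=1$, so $w^*$ satisfies (c).
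\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:fixed}]
Let $w=J'$, and let $u_0$ be a Lebesgue point of $w$ with $w(u_0)>0$. For small $b>0$ put $\chi(u)=\max(b-|u-u_0|,0)$. Let $(S_i)$ be the symmetric stationary Markov chain on $\{-1,1\}$ with $ES_0S_k=r^{|k|}$, where $0<r<1$. Given this chain, let the $U_i$ be independent with distribution functions $u-S_i\chi(u)$. Then $U_i$ is uniform, the mixing coefficients decrease geometrically, and
\[
 \Gamma_k(u,v)=r^{|k|}\chi(u)\chi(v)\ge0\qquad(k\ne0).
\]

Put $q=b(1+w)$ on the support of $\chi$, and $q=1+w$ elsewhere. Then $q\ge b$ and $\int w/q\le3$. Since $J\in L_2$, both $w$ and $q$ belong to $\Sc$. As $r\uparrow1$,
\[
 \frac{s(q)}{s(w)}\to\frac{\int\chi q}{\int\chi w}=b\Bigl(1+\frac{\int\chi}{\int\chi w}\Bigr).
\]
The factor in parentheses tends to $1+1/w(u_0)$ as $b\downarrow0$. Choosing first $b$ small and then $r$ close to $1$, we obtain $\ARE(w,q)<\eta$.
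\end{proof}

\section{Auxiliary results}

The first three lemmas are variants of standard results on weakly dependent processes. We include their proofs because we need them for functions that vary with $n$. We use the covariance inequality for strong mixing \citep[Theorem~17.2.1]{il}: if two complex random variables are bounded by $1$ and measurable with respect to $\F_{-\infty}^0$ and $\F_m^\infty$, their covariance is at most $16\alpha_m$ in modulus. The treatment of fourth moments by the largest gap follows \citet{dl}.

\begin{lemma}\label{lem:mom}
Let $g_i$ be functions on $(0,1)$ of total variation at most $2$. Put $\xi_i=g_i(U_i)-Eg_i(U_i)$, and suppose that $E|\xi_i|\le b$ for all $i$. Under {\rm(A)}, the following bounds hold with $C$ independent of the $g_i$ and of $b$.
\begin{itemize}
\item[(i)] If $i_1\le\dots\le i_p$, $p\le4$, and $r=i_{j+1}-i_j$, then
\[
 |\Cov(\xi_{i_1}\cdots\xi_{i_j},\,\xi_{i_{j+1}}\cdots\xi_{i_p})|\le C(1+r)^{-a}.
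\]
\item[(ii)] A sum $S$ of $m$ of the $\xi_i$ with distinct indices satisfies
\[
 ES^2\le Cmb^{2/3},\qquad ES^4\le3(ES^2)^2+Cm .
\]
If the indices are consecutive and $g_i=J$ for all $i$, then $|ES^2-m\sigma_J^2|\le C$.
\item[(iii)] For $n\ge2$, the $L_4$ norm of $\max_{m\le n}|\xi_1+\dots+\xi_m|$ is at most $C(n^{1/2}b^{1/3}+n^{1/4}\log n)$.
\end{itemize}
\end{lemma}

\begin{proof}
Writing $g_i$ as a constant plus an integral of indicator functions, we get $E|\xi_i-E(\xi_i|\F_{i-m}^{i+m})|\le2\theta_m$. Also $|\xi_i|\le2$. To obtain (i), replace each factor by this conditional expectation with $m=[r/3]$, and apply the covariance inequality.

The first bound in (ii) follows from $\sum_{r\ge0}\min(2b,C(1+r)^{-3})\le Cb^{2/3}$, and the last from $\sum_rr(1+r)^{-a}<\infty$. Next consider four ordered indices with largest gap $r$. Their joint cumulant is a sum of at most four terms, each of which is a covariance across that gap times a bounded factor. So it is $O((1+r)^{-a})$. There are $O(m(1+r)^2)$ such quadruples. As $a>3$, the fourth cumulant of $S$ is $O(m)$.

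For (iii), write $\{1,\dots,m\}$ as a union of dyadic blocks of distinct lengths. By (ii), the largest absolute sum over the at most $n2^{-d}$ blocks of length $2^d$ has $L_4$ norm at most $C((n2^d)^{1/4}b^{1/3}+n^{1/4})$. Now sum over all $d$ with $2^d\le n$.
\end{proof}

\begin{lemma}\label{lem:emp}
Assume {\rm(A)}, let $\Delta_n$ be arbitrary, and let $b=2^{-d}\ge n^{-3/4}$ with an integer $d\ge0$. The largest oscillation of $A_n$ on a closed dyadic interval of length $b$ has $L_4$ norm at most $Cb^{1/12}$. In particular, $\|A_n\|_\infty=O_P(1)$.
\end{lemma}

\begin{proof}
Since $EG_n(v)=v$ and $\lambda_n\to\lambda$, each $V_i$ has a density bounded by $C$. By Lemma~\ref{lem:mom}(ii), the increment of $A_n$ over an interval of length $b'\ge n^{-3/4}$ has fourth moment at most $C(b'^{\,4/3}+1/n)\le Cb'^{\,4/3}$. So the largest absolute increment over the dyadic intervals of length $b'$ has $L_4$ norm at most $Cb'^{\,1/12}$. Sum these bounds over the dyadic lengths from $b$ down to the smallest dyadic $b_0\ge n^{-3/4}$. This controls $A_n$ on the grid of mesh $b_0$. Between neighbouring grid points, monotonicity of $G_n$ bounds the oscillation by the absolute increment plus $2\sqrt n\,b_0\le4n^{-1/4}\le4b^{1/12}$. The last claim is the case $b=1$.
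\end{proof}

\begin{lemma}\label{lem:fclt}
Assume {\rm(A)}. Let $J_n\in\J$ have total variation at most $K_n$, and let $\sigma_{J_n}\to s_0<\infty$. Put $\xi_i=J_n(U_i)-EJ_n(U_i)$. Then $W_n(t)=n^{-1/2}\sum_{1\le i\le nt}\xi_i$ converges in distribution in $D[0,1]$ to $s_0$ times a standard Brownian motion.
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:mom} to $J_n/K$. A sum $S$ of $m\ge K^4$ consecutive terms satisfies
\begin{equation}\label{eq:block}
 ES^2=m\sigma_{J_n}^2+O(K^2),\qquad ES^4\le Cm^2 .
\end{equation}
The linear interpolation of $W_n$ between the multiples of $K^4/n$ is therefore tight by Kolmogorov's criterion. It differs from $W_n$ by $O(K^5/\sqrt n)$.

Now fix a finite linear combination of values $W_n(t_j)$. Divide the indices into blocks of length $p=[n^{3/4}]$, separated by gaps of length $3m$, where $m=[n^{1/2}]$. Discard the gaps, an incomplete last block, and the blocks that contain one of the indices $[nt_j]$. By Lemma~\ref{lem:mom}(ii), the discarded part has variance $O(K^2n^{-1/4})$.

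Replacing every $\xi_i$ by $E(\xi_i|\F_{i-m}^{i+m})$ causes a total $L_1$ error of order $\sqrt nK\theta_m$, which tends to zero. After this replacement, the covariance inequality shows that the characteristic function factorizes over the blocks up to an error $O(n^{1/4}\alpha_m)$. We may then undo the replacement in each factor and treat the block sums as independent. By \eqref{eq:block}, the fourth moments of the normalized block sums add up to $O(p/n)$, and their variances add up to the required limit. Lyapunov's theorem completes the proof.
\end{proof}

\begin{lemma}\label{lem:and}{\rm\citep{anderson}}
Let $G$ be a centered Gaussian vector, $z$ a fixed vector and $A$ a symmetric convex set. Then $P(G+dz\in A)$ is a nonincreasing function of $|d|$. Consequently, $\Pi(d)$ is a nondecreasing function of $|d|$.
\end{lemma}

For the supremum functional, the second statement follows from the first by approximation on increasing finite grids.

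\begin{thebibliography}{99}

\bibitem[Anderson(1955)]{anderson}
T.~W. Anderson.
\newblock The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities.
\newblock \emph{Proceedings of the American Mathematical Society}, 6:170--176, 1955.

\bibitem[Beran(1974)]{beran}
R.~Beran.
\newblock Asymptotically efficient adaptive rank estimates in location models.
\newblock \emph{Annals of Statistics}, 2:63--74, 1974.

\bibitem[Carlstein(1986)]{carlstein}
E.~Carlstein.
\newblock The use of subseries values for estimating the variance of a general statistic from a stationary sequence.
\newblock \emph{Annals of Statistics}, 14:1171--1179, 1986.

\bibitem[Chernoff and Savage(1958)]{cs}
H.~Chernoff and I.~R. Savage.
\newblock Asymptotic normality and efficiency of certain nonparametric test statistics.
\newblock \emph{Annals of Mathematical Statistics}, 29:972--994, 1958.

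\bibitem[Dehling and Fried(2012)]{df}
H.~Dehling and R.~Fried.
\newblock Asymptotic distribution of two-sample empirical $U$-quantiles with applications to robust tests for shifts in location.
\newblock \emph{Journal of Multivariate Analysis}, 105:124--140, 2012.

\bibitem[Dehling et~al.(2013)]{dfsvw}
H.~Dehling, R.~Fried, O.~Sh. Sharipov, D.~Vogel, and M.~Wornowizki.
\newblock Estimation of the variance of partial sums of dependent processes.
\newblock \emph{Statistics and Probability Letters}, 83:141--147, 2013. arXiv:1506.02326.

\bibitem[Dehling et~al.(2017)]{drt}
H.~Dehling, A.~Rooch, and M.~S. Taqqu.
\newblock Power of change-point tests for long-range dependent data.
\newblock \emph{Electronic Journal of Statistics}, 11:2168--2198, 2017.

\bibitem[Doukhan and Louhichi(1999)]{dl}
P.~Doukhan and S.~Louhichi.
\newblock A new weak dependence condition and applications to moment inequalities.
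\newblock \emph{Stochastic Processes and their Applications}, 84:313--342, 1999.

\bibitem[Gastwirth and Rubin(1975)]{gr}
J.~L. Gastwirth and H.~Rubin.
\newblock The behavior of robust estimators on dependent data.
\newblock \emph{Annals of Statistics}, 3:1070--1100, 1975.

\bibitem[Gastwirth and Wolff(1968)]{gw}
J.~L. Gastwirth and S.~S. Wolff.
\newblock An elementary method for obtaining lower bounds on the asymptotic power of rank tests.
\newblock \emph{Annals of Mathematical Statistics}, 39:2128--2130, 1968.

\bibitem[Hallin(1994)]{hallin}
M.~Hallin.
\newblock On the Pitman non-admissibility of correlogram-based methods.
\newblock \emph{Journal of Time Series Analysis}, 15:607--611, 1994.

\bibitem[Hodges and Lehmann(1956)]{hl}
J.~L. Hodges and E.~L. Lehmann.
\newblock The efficiency of some nonparametric competitors of the $t$-test.
\newblock \emph{Annals of Mathematical Statistics}, 27:324--335, 1956.

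\bibitem[Ibragimov and Linnik(1971)]{il}
I.~A. Ibragimov and Y.~V. Linnik.
\newblock \emph{Independent and Stationary Sequences of Random Variables}.
\newblock Groningen: Wolters-Noordhoff, 1971.

\bibitem[Jure\v{c}kov\'a et~al.(2026)]{jkp}
J.~Jure\v{c}kov\'a, H.~Koul, and J.~Picek.
\newblock R-estimation in a linear model with autoregressive errors.
\newblock arXiv:2608.13150, 2026.

\bibitem[Khachiyan and Kalantari(1992)]{kk}
L.~Khachiyan and B.~Kalantari.
\newblock Diagonal matrix scaling and linear programming.
\newblock \emph{SIAM Journal on Optimization}, 2:668--672, 1992.

\bibitem[Marshall and Olkin(1968)]{mo}
A.~W. Marshall and I.~Olkin.
\newblock Scaling of matrices to achieve specified row and column sums.
\newblock \emph{Numerische Mathematik}, 12:83--90, 1968.

\end{thebibliography}

\end{document}
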